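# FedMLS: Data-Free Sparsification of Norm-Bounded ReLU Networks and the Price of One Global Sparse Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated pruning looks for a single sparse network that is accurate for clients whose data may be unrelated. We determine how large such a network must be in the worst case. Let $f$ be a fully connected ReLU network with $Z$ layers, arbitrary widths and at most $r$ outputs. Suppose that its weight matrices have spectral norm at most $1$ and squared Frobenius norm at most $r$. Let $N$ clients have arbitrary input distributions on the unit ball. Our randomized procedure, FedMLS, uses no client data. It builds one ReLU network with $4Z$ hidden layers and $\tilde O(Z^3r(r+\log N)/\varepsilon^2)$ nonzero parameters whose root-mean-square distance from $f$ is at most $\varepsilon$ for every client. For fixed $Z\ge2$ and small $\varepsilon$, this size is optimal over the class, among approximants of that depth, up to powers of $\log(r/\varepsilon)$. In this worst-case sense, one global model for $e^r$ clients costs about as much as one personalized model. FedMLS rewires the network, and masks cannot replace this step. Deleting and positively rescaling weights can require more than $\sqrt{N-2}$ weights, and the exponent $1/2$ is exact for scalar outputs at fixed depth, norms and accuracy.

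## I. Introduction

Federated Learning (FL) [1] trains a shared model on data that remain with many clients. The model is often a Deep Neural Network (DNN) that is too large for those clients to receive, store or evaluate. This has motivated methods that remove most of its weights.

FedDIP, due to Long, Anagnostopoulos, Puthiya Parambath and Bi [2], makes three design choices. It penalizes the Euclidean norm of each layer in order to make the network prunable. It initializes its mask without data. Finally, it maintains *one global* sparse model, whereas LotteryFL [3] gives each client its own. The convergence bound in [2] contains the pruning error as an uncontrolled term, so it does not say how much sparsity these choices permit.

The third choice could be expensive. A weight that is irrelevant to most clients may be decisive for one of them, and an error bound on pooled data says little about that client. A global model might therefore have to be nearly as large as the union of all personalized models. We ask: *How many weights does one global model need in order to reproduce a norm-bounded DNN for each of $N$ arbitrary clients, and does the server need their data to find it?*

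We answer both questions for ReLU networks with spectral norms at most $1$, squared Frobenius norms at most $r$, at most $r$ outputs, and inputs in the unit ball. At fixed depth, and allowing the sparse model to be deeper by a constant factor, the worst-case size is

$$\tilde\Theta\!\left(\frac{r\,(r+\log N)}{\varepsilon^2}\right).$$

No client data are needed. The hidden factors involve neither $N$, nor the widths, nor the input dimension. In particular, the cost of heterogeneity is *added* to the cost $r^2/\varepsilon^2$ of a single client. For methods that only mask and positively rescale weights, the worst-case dependence on $N$ is instead $N^{1/2+o(1)}$ for scalar outputs.

Section II reviews earlier work and lists our contributions. Section III sets up the problem, and Section IV describes FedMLS (federated multilevel sparsification). Section V states the theorems, and Section VI concludes. The proofs are in the Appendix.

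## II. Related Work & Contribution

### A. Federated Pruning & Norm-Based Sparsification

DPF [4] prunes during training and uses feedback to reactivate weights. PruneFL [5], FedDST [6] and FedDIP [2] adapt masks during federated training. These works do not bound the size needed to serve every client.

Norm-based size bounds go back to Maurey's sampling argument, applied to shallow networks in [7]. Its deep versions use $(2,1)$-norms [8] or path variations [9]. The $(2,1)$-norm can grow with the width even when the spectral and Frobenius norms are fixed. Under our assumptions, Hsu, Ji, Telgarsky and Wang [10] sample $O(Z^2r/\varepsilon^2)$ neurons per layer using a given dataset. This leaves $O(Z^5r^2/\varepsilon^4)$ weights and controls the average error on that dataset. The recent preprint [11] also samples neurons under these two norm constraints, in order to bound sample complexity. Width-independent compression is studied in [12] as well. Other guarantees depend on noise stability [13], empirical sensitivities [14] or the dimension [15].

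The closest technique is that of Daniely and Granot [16]. For one hidden layer, they encode a neuron by differences of increasingly accurate estimates, and sample the expensive differences rarely. This is the multilevel Monte Carlo principle [17]. Their result bounds description length and variance.

We take the telescoping idea from these works. We also use $\ell_2$ sampling of inner products, combined with clipping or medians as in [18], [19], and Rudelson's bound for sampled matrices [20]. Tail bounds of the additive form $r+\log(1/\delta)$ are familiar for quadratic forms [21] and linear sketches [22]. Here we obtain such a bound for a sparse deep network.

### B. Contribution

For the class of networks described above, we prove the following.

- **Data-free sparsification.** A random network of size $\tilde O(Z^3r(r+\log(1/\delta))/\varepsilon^2)$ is $\varepsilon$-accurate at each fixed input with probability $1-\delta$. Already for one client, this improves the weight count from [10] from $\varepsilon^{-4}$ to nearly $\varepsilon^{-2}$.
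- **The price of a global model.** We give upper and lower bounds in $r$, $N$ and $\varepsilon$ that match up to logarithms at fixed depth. Repeating a single-client construction and taking a median would give $r^2\log N$ in place of $r^2+r\log N$.
- **The price of a global mask.** For scalar outputs and fixed depth, norms and accuracy, reweighted masks need $N^{1/2+o(1)}$ weights in the worst case. Rewiring needs $O(\log N)$.

| Notation | Definition |
|---|---|
| $N$, $P_n$ | number of clients; input distribution of client $n$ |
| $Z$, $W_z$ | number of layers; weight matrix of layer $z$ |
| $r_z$ | bound on the squared Frobenius norm of $W_z$ |
| $\sigma$ | ReLU, $\sigma(t)=\max(t,0)$ |
| $[t]_b$ | $\sigma(t)-\sigma(t-b)$, which clips $t$ to $[0,b]$ |
| $\Lambda$ | $\log(4Zr/\varepsilon)$; $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$ |
| $c$, $C$ | positive absolute constants, which may change between lines |

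*Table I: Notation.*

## III. Preliminaries

### A. Federated Learning

The server holds a dense model

$$f(x)=W_Z\,\sigma(W_{Z-1}\cdots\sigma(W_1x)),\qquad x\in\mathbb R^d. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Client $n$ has an input distribution $P_n$ on the unit ball, which may be its empirical distribution. We assume no relation between these distributions. A model $g$ *serves all clients to accuracy $\varepsilon$* if

$$\max_{n\le N}\ \mathbb E_{x\sim P_n}\|g(x)-f(x)\|^2\le\varepsilon^2. \tag{2}$$

If the loss is $\mu$-Lipschitz in the prediction, replacing $f$ by such a $g$ changes each client's expected loss by at most $\mu\varepsilon$.

### B. Model Pruning

The *size* of a layered ReLU network is its number of nonzero weights and biases. We distinguish two kinds of sparse model.

- A *reweighted mask* of $f$ multiplies each weight by its own nonnegative number and may add arbitrary biases. This includes binary masks and importance sampling of weights or neurons.
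- A *rewired model* is any layered ReLU network.

We normalize $f$ as follows.

**Assumption 1 (Bounded layers).** For $z\le Z$, we have $\|W_z\|\le1$ and $\|W_z\|_F^2\le r_z$, where $r_z\ge1$. We let $r_{Z+1}$ be the number of outputs, and $r$ an integer with $r\ge\max_{z\le Z+1}r_z$.

By homogeneity, every nonzero network (1) satisfies this assumption after division by the product of its spectral norms. The number $r_z$ is then the stable rank of layer $z$, and $\varepsilon$ is measured relative to that product.

Biases $b_z$ in $f$ can be included. Put $\beta=1+\sum_z\|b_z\|$, append the constant $\beta$ to the input, carry it through the hidden layers, and give it outgoing weights $b_z/\beta$. The new product of spectral norms is at most $e$, and the input norm is at most $\sqrt2\beta$. The guarantees for FedMLS then hold with $r_z+2$ and $\varepsilon/(4\beta)$ in place of $r_z$ and $\varepsilon$.

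## IV. The FedMLS Framework

FedMLS processes the layers in order. It represents the current pre-activations as $A\psi(x)$. The feature vector $\psi(x)$ is computed by the sparse network built so far, while the dense matrix $A$ stays at the server.

### A. Estimating One Neuron

Fix $a\in\mathbb R^K$ with $\|a\|\le1$ and a number of levels $J\ge1$. Put $M=64J+1$ and $\tau_\ell=2^{-\ell}$. A level-$\ell$ estimate of $\langle a,\psi\rangle$ is

$$U(\psi)=\frac1{4^{\ell+1}}\sum_{s=1}^{4^{\ell+1}}\frac{\|a\|^2}{a_{j_s}}\,\psi_{j_s}, \tag{3}$$

where the indices are independent and $\Pr(j_s=j)=a_j^2/\|a\|^2$. If $a=0$, we set $U=0$. We combine $M$ independent copies $U_1,\dots,U_M$ by majority votes on a grid of thresholds:

$$R_\ell=\tau_\ell\sum_{b=1}^{2^\ell}\left[\ \sum_{t=1}^M\Big[\frac{\sigma(U_t)}{\tau_\ell}-b-5\Big]_1-\frac{M-1}2\right]_1. \tag{4}$$

Different levels use independent draws, and $R_0=0$. The level-$\ell$ *increment* is

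$$Y_\ell=[R_\ell-R_{\ell-1}]_{12\tau_\ell},\qquad 1\le\ell\le J. \tag{5}$$

### B. Sparsifying One Layer

The layer step approximates $\psi\mapsto W\sigma(A\psi)$, where $\|A\|_F^2\le\rho$, $\|W\|\le1$ and $\|W\|_F^2\le r'$. It has further parameters $J$, $H$ and $L$.

Let $A_i$ be row $i$ of $A$, and let $w_i$ be column $i$ of $W$. Choose a probability vector $\pi$ with

$$\pi_i\ge\frac{\|A_i\|^2}{2\rho}+\frac{\|w_i\|^2}{2r'}.$$

Indices with $\pi_i=0$ contribute nothing and are ignored. Put

$$a_i=\frac{A_i}{\sqrt{2\rho\pi_i}},\qquad T=\lceil r'+L\rceil,\qquad q_\ell=T4^{J-\ell}.$$

For each level $\ell\le J$, draw $q_\ell$ independent indices from $\pi$. To a draw $\alpha$ with level $\ell$ and index $i$, attach a fresh copy $Y_\alpha$ of the level-$\ell$ increment for $a_i$. Define

$$v_\alpha=\frac{w_i}{\sqrt{q_\ell\pi_i}},\qquad \zeta_\alpha(\psi)=\sqrt{\frac{2\rho}{q_\ell}}\;Y_\alpha(\psi). \tag{6}$$

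Let $V$ have columns $v_\alpha$. Repeat the sampling until $\|V\|^2\le264H$. The step returns the matrix $A'=4V$ and the feature map $\Psi=\zeta/4$.

**Remark 1 (Role of clipping).** The estimate (3) can have heavy tails, because an input may concentrate on a coordinate with small $|a_j|$. Voting makes large errors rare, so the clipping in (5) introduces little bias. After clipping, all features $\zeta_\alpha$ have the same deterministic bound. The typical error of $V\zeta$ is then governed by $\|V\|_F$, and its large deviations by $\|V\|$. This is why $r$ and $\log N$ add.

**Remark 2 (Sharing across layers).** All estimates in the next layer read the same features $\Psi$. Those features are paid for once, so the size does not grow exponentially with the depth.

In the algorithm below, $C_0$ is the constant of Lemma 3, and $C_1$ is a sufficiently large absolute constant.

> **Algorithm 1: FedMLS**
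>
> **Input:** $W_1,\dots,W_Z$; bounds $r_z$; accuracy $\varepsilon$; failure probability $\delta$.
> **Output:** a sparse global model $g$.
>
> 1. Replace $W_Z$ by $\frac1{\sqrt2}\binom{W_Z}{-W_Z}$ and append $W_{Z+1}=\frac1{\sqrt2}(I,\,-I)$. The extended network computes $f/2$.
> 2. Set $H=\lceil C_1\Lambda\rceil$, $L=\log(4Z/\delta)$, $A^{(1)}=W_1$ and $\psi^{(1)}(x)=x$.
> 3. For $z=1,\dots,Z$:
>    - Set $\rho_z=32r_zH$. Let $J_z$ be the least integer with $C_0\sqrt{\rho_zH}\,2^{-J_z}\le\varepsilon/(2Z)$.
>    - Apply the layer step to $A^{(z)}$ and $W_{z+1}$, with $(\rho,r',J)=(\rho_z,r_{z+1},J_z)$.
>    - Set $A^{(z+1)}=A'$ and $\psi^{(z+1)}=\Psi\circ\psi^{(z)}$.
> 4. Broadcast $g=2A^{(Z+1)}\psi^{(Z+1)}$.

## V. Theoretical Analysis

All statements in this section are proved in the Appendix.

**Theorem 1 (Data-free sparsification).** *Let $f$ satisfy Assumption 1, and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 returns a ReLU network $g$ with $4Z$ hidden layers and size at most*

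$$\frac{CZ^2\Lambda^4}{\varepsilon^2}\sum_{z=1}^Z r_z\Big(r_{z+1}+\log\frac Z\delta\Big). \tag{7}$$

*For every $x$ in the unit ball,*

$$\Pr\big(\|g(x)-f(x)\|>\varepsilon\big)\le\delta.$$

*Moreover, $\|g(x)\|\le C\sqrt r\,\Lambda$ always holds.*

Formula (7) also allocates the budget among the layers. The allocation depends on adjacent stable ranks, whereas the ERK initialization used in [2] depends on layer dimensions.

**Definition 1.** Let $k^*(Z,r,N,\varepsilon)$ be the least $k$ with the following property. For every $Z$-layer network satisfying Assumption 1, of any widths and input dimension, and for every $P_1,\dots,P_N$, some ReLU network with at most $4Z$ hidden layers and size at most $k$ satisfies (2).

The approximant in this definition may depend on the distributions. Thus $k^*(Z,r,1,\varepsilon)$ is the worst-case size of a personalized model built with full knowledge of the client's data.

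**Theorem 2 (Price of a global model).** *There is an absolute constant $\varepsilon_0>0$ such that, for all integers $Z\ge2$ and $r,N\ge1$, and all $0<\varepsilon\le\varepsilon_0$,*

$$\frac{c}{Z\Lambda^2}\cdot\frac{r(r+\log N)}{\varepsilon^2}\ \le\ k^*(Z,r,N,\varepsilon)\ \le\ CZ^3\Lambda^5\cdot\frac{r(r+\log N)}{\varepsilon^2}. \tag{8}$$

*FedMLS attains the upper bound with probability at least $0.99$, knowing nothing about the clients except $N$. If $N\ge(r/\varepsilon^2)^2$, size $cr\varepsilon^{-2}\log N$ is necessary even for scalar $f$ and approximants of unrestricted depth.*

For $N\le e^r$, the worst-case global and personalized sizes therefore differ only by a polynomial in $Z$ and $\Lambda$.

Theorem 2 also quantifies what the FedDIP penalty provides. Suppose that a scalar network (1), trained with a nonnegative loss and the penalty $\lambda\sum_z\|W_z\|_F$, has penalized objective at most $F_0$. By the arithmetic–geometric mean inequality,

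$$\prod_z\|W_z\|_F\le B:=\Big(\frac{F_0}{\lambda Z}\Big)^Z.$$

Apply Theorem 2 to $f/B$ with $r=1$. For $\varepsilon\le\varepsilon_0B$, one model of size $Z^3B^2\varepsilon^{-2}\log(2N)$, up to a power of $\log(4ZB/\varepsilon)$, serves all clients. This holds at any width and does not require training to have converged.

The dependence on $N$ can also be replaced by a dependence on the input dimension.

**Corollary 1 (All possible clients).** *Under Assumption 1 and for $\varepsilon\in(0,1)$, some ReLU network $g$ with $4Z$ hidden layers and size at most*

$$CZ^3\,r(r+Zd)\,\varepsilon^{-2}\log^5(4Zrd/\varepsilon)$$

*satisfies $\|g(x)-f(x)\|\le\varepsilon$ on the whole unit ball of $\mathbb R^d$.*

The last theorem shows that the rewiring in FedMLS is needed.

**Theorem 3 (Price of a global mask).** *Let $Z\ge2$.*

*(a) For every $N\ge7$ and every choice of hidden widths, there are a scalar network with all $\|W_z\|_F=1$ and $N$ clients such that every reweighted mask serving all clients to accuracy $1/4$ has more than $\sqrt{N-2}$ nonzero weights.*

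*(b) Let $f$ be a scalar network (1) with $\prod_z\|W_z\|_F\le B$, and let $0<\varepsilon\le B$. For any $N$ clients, some reweighted mask of size at most*

$$\sqrt N\,\big(CZ^2B^2\varepsilon^{-2}\log(4N)\big)^Z$$

*serves all clients to accuracy $\varepsilon$.*

At fixed depth, the network in part (a) separates three approaches. A personalized reweighted mask has size $O(1)$, by part (b) with $N=1$. A global reweighted mask has size $\Omega(\sqrt N)$. A global rewired model has size $O(\log N)$.

## VI. Conclusions

For norm-bounded ReLU networks of fixed depth, we determined the worst-case size of a sparse model that serves $N$ arbitrary clients, up to logarithms independent of $N$. The server can build this model from the weights alone. Restricting it to reweighted masks changes the dependence on the number of clients from $\log N$ to $\sqrt N$.

The results concern the compression of a given fully connected network, and we report no experiments. They do not analyze training dynamics or preserve convolutional weight sharing. The error is relative to the product of spectral norms, which can be large in practice. Our lower bound for the $r^2$ term uses $r$ outputs. We leave open the optimal dependence on $Z$, and whether (8) can be attained without increasing the depth.

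## Appendix: Proofs for FedMLS

We use four published facts. Throughout, $\xi_\alpha$ denote independent uniform signs.

- **(F1)** [23, Thm. 4.1.1] For symmetric $m\times m$ matrices $B_\alpha$,
$$\mathbb E\Big\|\sum\xi_\alpha B_\alpha\Big\|\le\sqrt{2\log(2m)}\,\Big\|\sum B_\alpha^2\Big\|^{1/2}.$$
- **(F2)** [24, Thm. 4.4.5] There is an absolute constant $C_2\ge1$ such that, for $d\ge r$, at least half of the matrices $S\in\{\pm1\}^{r\times d}$ satisfy $\|S\|\le C_2\sqrt d$.
- **(F3)** (Warren's bound, in the form of [25].) A list of $m\ge k$ real polynomials of degree at most $D$ in $k$ variables has at most $(8eDm/k)^k$ sign patterns in $\{-1,0,1\}^m$.
- **(F4)** [26, Thm. 3.4] Independent centered vectors $X_s$ in a Hilbert space, with $\|X_s\|\le b$ and $\sum\mathbb E\|X_s\|^2\le v$, satisfy
$$\Pr\Big(\Big\|\sum X_s\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

### A. Lemmas

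**Lemma 1 (One neuron).** *The increment $Y_\ell$ takes values in $[0,12\tau_\ell]$. It is the difference of two neurons in the fourth hidden layer of a ReLU network of size $O(J4^\ell)$. If $\|\psi\|\le1$ and $y=\langle a,\psi\rangle$, then*

$$\Big|\sum_{\ell=1}^J\mathbb EY_\ell(\psi)-\sigma(y)\Big|\le9\cdot2^{-J},\qquad \sum_{\ell=1}^J\mathbb EY_\ell(\psi)^2\le y^2+4^{-J}. \tag{9}$$

*Proof.* The four hidden layers compute, in order, the values $\sigma(U_t)$, the inner clips in (4), the outer clips in (4), and the clip in (5). The first layer has size $O(M4^\ell)$, and the others have size $O(M2^\ell)$.

The estimate (3) has mean $y$ and variance at most $4^{-\ell-1}\|a\|^2\|\psi\|^2\le\tau_\ell^2/4$. Call a copy *good* if it is within $\tau_\ell$ of $y$. Each copy is good with probability at least $3/4$. Let $E$ be the event that a majority of the copies is good at every level. Hoeffding's inequality gives

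$$\Pr(E^c)\le Je^{-M/8}\le4^{-J}/144.$$

Assume $E$, and consider the $b$th term of (4). If $b\le y/\tau_\ell-7$, every good copy has inner clip $1$, so the outer clip is $1$. If $b\ge y/\tau_\ell-4$, every good copy has inner clip $0$, so the outer clip is $0$. Since $y\le1$, counting these values of $b$ gives

$$\sigma(y-8\tau_\ell)\le R_\ell\le\sigma(y-4\tau_\ell).$$

This also holds for $\ell=0$. As $\tau_{\ell-1}=2\tau_\ell$, it follows that $0\le R_\ell-R_{\ell-1}\le12\tau_\ell$.

Thus the clip in (5) is inactive on $E$, and $\sum_\ell Y_\ell=R_J$ lies between $\sigma(y)-8\cdot2^{-J}$ and $\sigma(y)$. The increments are nonnegative, so $\sum_\ell Y_\ell^2\le y^2$ on $E$. Outside $E$ we still have $0\le\sum_\ell Y_\ell\le12$. Taking expectations proves (9). ∎

**Lemma 2 (Additive tail bound).** *Let $(v_\alpha,\zeta_\alpha)$ be finitely many independent pairs, each consisting of a vector and a scalar. The two members of a pair may be dependent. Let $V$ have columns $v_\alpha$. Suppose that $|\zeta_\alpha|\le\gamma$ and $\|V\|_F^2\le F$ almost surely, and that $G=\{\|V\|^2\le B\}$ has probability at least $3/4$. Then, for $L>0$,*

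$$\Pr\Big(G\ \text{ and }\ \|V\zeta-\mathbb E[V\zeta]\|>5\gamma\big(\sqrt F+\sqrt{BL}\big)\Big)\le2e^{-L}.$$

*Proof.* Put $X=V\zeta$, and let $X'=V'\zeta'$ be an independent copy. Independence of the pairs gives $\mathbb E\|X'-\mathbb EX\|^2\le\gamma^2F$. Hence, with probability at least $1/2$, both $\|V'\|^2\le B$ and $\|X'-\mathbb EX\|\le2\gamma\sqrt F$ hold. For every $s>0$, it follows that

$$\Pr\big(G,\ \|X-\mathbb EX\|>s+2\gamma\sqrt F\big)\le2\Pr\big(G^*,\ \|X-X'\|>s\big), \tag{10}$$

where $G^*=\{\|VV^\top+V'V'^\top\|\le2B\}$.

Exchanging any pair with its copy preserves both the joint law and $G^*$. On the right of (10) we may therefore replace $X-X'$ by $D\xi$, where $D$ has columns $\zeta_\alpha v_\alpha-\zeta'_\alpha v'_\alpha$. We have

$$DD^\top\preceq2\gamma^2(VV^\top+V'V'^\top).$$

So $\|D\|_F^2\le4\gamma^2F$, and on $G^*$ also $\|D\|^2\le4\gamma^2B$.

Condition on the pairs and their copies, and assume $G^*$. Put $\lambda=1/(16\gamma^2B)$, and let $h$ be a standard Gaussian vector. As in [21],

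$$\mathbb Ee^{\lambda\|D\xi\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle h,D\xi\rangle}\le\mathbb Ee^{\lambda\|D^\top h\|^2}=\det(I-2\lambda DD^\top)^{-1/2}\le e^{2\lambda\|D\|_F^2}.$$

The last step uses $2\lambda\|D\|^2\le1/2$. By Markov's inequality, $\|D\xi\|^2$ exceeds $s^2=8\gamma^2F+16\gamma^2BL$ with probability at most $e^{-L}$. Substituting this $s$ in (10) proves the claim. ∎

**Lemma 3 (One layer).** *There is an absolute constant $C_0\ge7$ with the following property. In the layer step, suppose that $r',L\ge1$, $1\le J\le H$, $\log(2r')\le H$ and $40\rho\le4^J$. Then each sampling attempt is accepted with probability at least $3/4$, and the result satisfies the following.*

*(a) $\|A'\|_F^2\le32r'H$, and every column of $A'$ is a multiple of a column of $W$.*

*(b) $\Psi$ has four hidden layers and size $O(TH^24^J)$. For every $\psi$, $\|A'\Psi(\psi)\|\le C_0\sqrt{\rho H}$.*

*(c) For each fixed $\psi$ with $\|\psi\|\le1$ and $\|A\psi\|\le2$, with probability at least $1-4e^{-L}$,*

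$$\|\Psi(\psi)\|\le1\qquad\text{and}\qquad\|A'\Psi(\psi)-W\sigma(A\psi)\|\le C_0\sqrt{\rho H}\,2^{-J}.$$

*Proof.* We first analyze one attempt, without conditioning on acceptance. The number of draws is $K'=\sum_\ell q_\ell\le T4^J/3$. The choice of $\pi$ gives $\|a_i\|\le1$, and $\|v_\alpha\|^2\le2r'/q_\ell$ for a draw of level $\ell$. Consequently,

$$\|V\|_F^2\le2r'J,\qquad \|v_\alpha\|^2\le\frac{2r'}T,\qquad \mathbb EVV^\top=JWW^\top.$$

By Lemma 1, at every level,

$$0\le\zeta_\alpha\le\gamma:=12\sqrt{2\rho/T}\;2^{-J}.$$

*Acceptance.* We follow Rudelson's argument [20]. Let $m=\mathbb E\|V\|^2$. Symmetrize, and apply (F1) in the span of the $v_\alpha$, whose dimension is at most $K'$. This gives

$$m\le J+2\,\mathbb E\Big\|\sum_\alpha\xi_\alpha v_\alpha v_\alpha^\top\Big\|\le J+\sqrt{16(r'/T)\log(2K')\,m}.$$

Hence $m\le2J+16(r'/T)\log(2K')$. Since $T\ge r'$,

$$\frac{r'}T\log(2K')\le\frac{r'}T\log\frac T{r'}+\log(r'4^J)\le4H.$$

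Thus $m\le66H$, and the event $G=\{\|V\|^2\le264H\}$ has probability at least $3/4$. This event does not depend on $\psi$.

*Parts (a) and (b).* Part (a) follows from $A'=4V$. The size is $\sum_\ell q_\ell\,O(J4^\ell)=O(TH^24^J)$. On $G$, we have $\|V\zeta\|\le\sqrt{264H}\,\gamma\sqrt{K'}=O(\sqrt{\rho H})$.

*Approximation error.* Fix $\psi$ as in (c). Write $Y_\ell^{(i)}$ for the increments associated with $a_i$. By (6),

$$\mathbb E[V\zeta]=\sum_iw_i\sqrt{2\rho\pi_i}\sum_\ell\mathbb EY^{(i)}_\ell(\psi).$$

Homogeneity gives $\sqrt{2\rho\pi_i}\,\sigma(\langle a_i,\psi\rangle)=\sigma(A_i\psi)$. By (9), we therefore have $\mathbb E[V\zeta]=W(\sigma(A\psi)+u)$, where $|u_i|\le9\sqrt{2\rho\pi_i}\,2^{-J}$. The bias is at most $\|u\|\le9\sqrt{2\rho}\,2^{-J}$.

By Lemma 2, the probability that $G$ holds and the deviation from the mean exceeds

$$5\gamma\big(\sqrt{2r'H}+\sqrt{264HL}\big)=O\big(\gamma\sqrt{HT}\big)=O\big(\sqrt{\rho H}\,2^{-J}\big)$$

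is at most $2e^{-L}$.

*Feature norm.* The second inequality in (9) gives

$$\mathbb E\|\zeta\|^2\le\sum_i2\rho\pi_i\big(\langle a_i,\psi\rangle^2+4^{-J}\big)=\|A\psi\|^2+2\rho4^{-J}\le5.$$

The variables $\zeta_\alpha^2/\gamma^2$ are independent and lie in $[0,1]$. Using $e^t\le1+(e-1)t$ on that interval, we get

$$\Pr(\|\zeta\|^2>16)\le\exp\Big(\frac{5(e-1)-16}{\gamma^2}\Big)\le e^{-7.4/\gamma^2}\le e^{-L},$$

because $\gamma^2=288\rho4^{-J}/T\le7.2/T$.

Conditioning on $G$ multiplies the total failure probability $3e^{-L}$ by at most $4/3$. Since $A'\Psi=V\zeta$ and $\Psi=\zeta/4$, this proves (c). ∎

### B. Proof of Theorem 1

After Step 1 of the algorithm, the matrices satisfy $\|W_z\|\le1$ and $\|W_z\|_F^2\le r_z$ for all $z\le Z+1$. The definition of $J_z$ gives

$$40\rho_z\le4^{J_z}\le CZ^2r_zH^2/\varepsilon^2. \tag{11}$$

In particular, $1\le J_z\le C\Lambda+\log_2H\le H$ when $C_1$ is large enough. Also $\log(2r)\le H$. Lemma 3(a) maintains $\|A^{(z)}\|_F^2\le\rho_z$, so the lemma applies at every step.

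Fix $x$ in the unit ball. Let $p_1=W_1x$ and $p_{z+1}=W_{z+1}\sigma(p_z)$. Then $\|p_z\|\le1$ and $p_{Z+1}=f(x)/2$. Consider the statement

$$\|\psi^{(z)}(x)\|\le1,\qquad\|A^{(z)}\psi^{(z)}(x)-p_z\|\le(z-1)\frac{\varepsilon}{2Z}. \tag{12}$$

It holds for $z=1$. Condition on the first $z-1$ steps, and suppose that it holds for $z$. Then $\|A^{(z)}\psi^{(z)}(x)\|\le2$, and step $z$ uses fresh randomness. The map $p\mapsto W_{z+1}\sigma(p)$ is $1$-Lipschitz. By Lemma 3(c), statement (12) holds for $z+1$ except with probability $4e^{-L}=\delta/Z$. A union bound gives $\|g(x)-f(x)\|\le\varepsilon$ with probability at least $1-\delta$.

Each feature is a multiple of the difference of two neurons. Substituting these differences into the next stage at most doubles its size and adds no layer. The columns of $A^{(Z+1)}$ are multiples of columns of $W_{Z+1}$, so each has one nonzero entry. Hence $g$ has $4Z$ hidden layers and size

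$$O\Big(\sum_z(r_{z+1}+L)H^24^{J_z}\Big).$$

With (11), this is (7). The bound on $\|g(x)\|$ follows from Lemma 3(b) at the last step. ∎

### C. Proof of Theorem 2

*Upper bound.* Run FedMLS with accuracy $\varepsilon/2$. Let $\Gamma=C\sqrt r\,\Lambda\ge1$ bound $\|g\|$, and take $\delta=\varepsilon^2/(800N\Gamma^2)$. Let $\mathcal B$ be the random set of inputs at which the error exceeds $\varepsilon/2$.

By Fubini's theorem, $\mathbb E[P_n(\mathcal B)]\le\delta$. Markov's inequality and a union bound show that, with probability at least $0.99$, every client has $P_n(\mathcal B)\le\varepsilon^2/(8\Gamma^2)$. Its mean squared error is then at most

$$\frac{\varepsilon^2}4+(2\Gamma)^2\frac{\varepsilon^2}{8\Gamma^2}<\varepsilon^2.$$

Since $\log(Z/\delta)\le\log N+C\Lambda$, formula (7) gives the upper bound in (8).

*Lower bound for one client.* Put

$$d=\Big\lfloor\frac r{40C_2^2\varepsilon^2}\Big\rfloor,\qquad\theta=\frac1{C_2\sqrt d}.$$

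For small $\varepsilon_0$ we have $d\ge4r$. For each matrix $S$ in (F2), let $W_1=\theta S$ and $W_2=\dots=W_Z=I_r$. This network satisfies Assumption 1 and computes $f_S(x)=\sigma(\theta Sx)$. Let the client's distribution be uniform on the coordinate vectors $e_1,\dots,e_d$.

Assign to a network $g$ the sign matrix that records whether $g_i(e_j)>\theta/2$. If $g$ approximates $f_S$ to accuracy $\varepsilon$, this matrix differs from $S$ in at most $4d\varepsilon^2/\theta^2\le rd/10$ entries. A Hamming ball of that radius has at most $2^{0.47rd}$ elements. Thus the networks of size at most $k=k^*(Z,r,1,\varepsilon)$ produce at least $2^{0.53rd-1}\ge2^{rd/4}$ sign matrices.

We count these matrices by the method of [27]. We may assume $k\le rd$, since otherwise (13) below is immediate. After unused neurons are deleted, every hidden layer has width at most $k$. There are at most $(CZrd)^{Ck}$ choices for the depth and the positions of the nonzero parameters.

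Fix one such choice, and fix the signs of all earlier pre-activations on the $d$ inputs. The pre-activations of the next layer, or the outputs minus $\theta/2$, are then at most $(k+r)d$ polynomials of degree at most $4Z+1$ in $k$ parameters. By (F3), each layer multiplies the number of sign patterns by at most $(CZrd)^{Ck}$. The total is at most $(CZrd)^{CZk}$. Comparing the two counts gives

$$k^*(Z,r,1,\varepsilon)\ge\frac{c\,rd}{Z\log(Zrd)}\ge\frac{c\,r^2}{Z\Lambda\varepsilon^2}. \tag{13}$$

The same bound holds for every $N$, by repeating this client.

*Lower bound for many clients.* Suppose that $N\ge(r/\varepsilon^2)^2$. Let $s$ be a power of two in $(r/2,r]$, and put

$$q=\Big\lfloor\frac1{33\varepsilon^2}\Big\rfloor,\qquad a=\Big\lfloor\log_4\frac N{sq}\Big\rfloor.$$

Since $sq\le\sqrt N/33$, we have $a\ge\frac12\log_4N$.

Divide $2aqs$ input coordinates into $s$ blocks, each consisting of $q$ groups of $2a$ coordinates. Let the rows of $E$ be the unit-norm indicator vectors of the blocks. Let $Q$ be an orthogonal Hadamard matrix of order $s$, with entries $\pm1/\sqrt s$. Set

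$$W_1=\frac1{\sqrt2}\binom{QE}{-QE},\qquad W_2=\frac{\mathbf 1^\top}{\sqrt{2s}},\qquad W_3=\dots=W_Z=1.$$

This scalar network satisfies Assumption 1.

For every $a$-element subset $I$ of a group, create a client concentrated at $x_I=\mathbf 1_I/\sqrt a$. Add one client concentrated at $0$. There are at most $sq4^a\le N$ clients, and we repeat one if necessary. The vector $Ex_I$ has a single nonzero entry, equal to $1/\sqrt{2q}$. Therefore

$$f(x_I)=\frac1{2\sqrt{2q}}>2\varepsilon,\qquad f(0)=0.$$

If $g$ ignores $a$ coordinates of some group, then $g(x_I)=g(0)$ for some $I$, and (2) fails. So $g$ must read more than $a$ coordinates in each of the $sq$ groups. Whatever its depth, its size is at least

$$sqa\ge c\,r\,\varepsilon^{-2}\log N. \tag{14}$$

For $N\ge(r/\varepsilon^2)^2$, the larger of (13) and (14) gives the lower bound in (8). For smaller $N$, we have $r+\log N\le5r\Lambda$, and (13) suffices. ∎

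### D. Proof of Corollary 1

Put $Q=4Zrd/\varepsilon$. Run FedMLS with accuracy $\varepsilon/2$ and $\delta=Q^{-C_3Zd}$, where $C_3\ge1$ is chosen below. In this proof, the constants $C$ do not depend on $C_3$.

Let $k\le(C_3Q)^C$ be the size bound (7). It also bounds the number of coordinate draws in (3). Each draw chooses among at most $k+d$ coordinates, so

$$\Pr\big(\|a\|/|a_j|>t\big)\le(k+d)/t^2.$$

With probability at least $3/4$, all these ratios are at most $2(k+d)$. The other coefficients in (4)–(6) are at most $Q^C$. On this event, every weight of $g$ is at most $(C_3Q)^C$ in absolute value, so $g$ is $(C_3Q)^{CZ}$-Lipschitz.

Fix in advance a net of the unit ball that is fine enough for accuracy $\varepsilon/2$ on the net to imply accuracy $\varepsilon$ everywhere under this Lipschitz bound. It can be chosen with at most $(C_3Q)^{CZd}$ points. For a large absolute constant $C_3$, this number is at most $1/(4\delta)$. By Theorem 1, $g$ is accurate on the whole net with probability at least $3/4$. Both events hold together with probability at least $1/2$, and (7) gives the stated size. ∎

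### E. Proof of Theorem 3

*(a)* Put $d=N-2$ and $w=\mathbf 1/\sqrt d$. Let each $W_z$ be the matrix of the required shape with equal positive entries and Frobenius norm $1$. Then $f(x)=\sigma(\langle w,x\rangle)$. Concentrate the $N$ clients at $0,e_1,\dots,e_d$ and $w$.

Every reweighted mask $g$ has nonnegative weights, and is therefore convex, whatever its biases. Suppose that $g$ serves all clients to accuracy $1/4$ and reads a set $I$ of at most $\sqrt d$ inputs. Then $g(w)=g(\mathbf 1_I/\sqrt d)$. The point $\mathbf 1_I/\sqrt d$ is a convex combination of $0,e_1,\dots,e_d$. Hence

$$\frac34\le g(w)\le\max\{g(0),g(e_1),\dots,g(e_d)\}\le\frac1{\sqrt d}+\frac14,$$

which is false for $d\ge5$.

*(b)* Put $\eta=\varepsilon/(ZB)$ and $m=\lceil8\eta^{-2}\log(4N)\rceil$. Let $b^{(1)}$ be the vector of row norms of $W_1$. Define $b^{(z)}=|W_z|\,b^{(z-1)}$, with entrywise absolute values. On the unit ball, neuron $i$ of layer $z$ is bounded in absolute value by $b_i^{(z)}$. Also $b^{(Z)}\le B$. Neurons with $b_i^{(z)}=0$ can be deleted.

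Consider a row $w$ of $W_1$, normalized to have norm $1$. Put $\beta_j=\max_n\|x_j\|_{L^2(P_n)}$, so that $\sum_j\beta_j^2\le N$. Choose probabilities with

$$\pi_j\ge\tfrac12\big(w_j^2+\beta_j^2/N\big)\ge|w_j|\beta_j/\sqrt N.$$

For $j\sim\pi$, the random function $w_jx_j/\pi_j$ has mean $\langle w,x\rangle$. In every $L^2(P_n)$, its norm is at most $\sqrt N$ and its expected squared norm is at most $2$. By (F4) and a union bound, some average of $\lceil\sqrt N\rceil m$ draws has error at most $\eta$ for all clients. After undoing the normalization, row $i$ has error at most $\eta b_i^{(1)}$.

Now consider row $i$ of a layer $z\ge2$. Draw $m$ indices with probabilities $|(W_z)_{ij}|\,b_j^{(z-1)}/b_i^{(z)}$, divide the sampled weights by these probabilities, and average. When applied to the original activations, each draw is bounded by $b_i^{(z)}$. By (F4), some outcome has error at most $\eta b_i^{(z)}$ for all clients. Every outcome $\widetilde W_z$ also satisfies

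$$\sum_j|(\widetilde W_z)_{ij}|\,b_j^{(z-1)}=b_i^{(z)}.$$

Make all these replacements. By induction and the triangle inequality, neuron $i$ of layer $z$ has error at most $z\eta b_i^{(z)}$ in every $L^2(P_n)$. The output error is at most $Z\eta B=\varepsilon$.

Finally, delete the neurons that have no path to the output. At most $m^{Z-z}$ remain in layer $z$. The result is a reweighted mask of size at most

$$\lceil\sqrt N\rceil m^Z+\sum_{j=1}^{Z-1}m^j\le3\sqrt N\,m^Z.\qquad∎$$
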